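# A MAXIMUM PRINCIPLE WITH MEASURE MULTIPLIERS FOR SEMILINEAR WAVE EQUATIONS IN LOW DIMENSION WITH BOUNDED CONTROLS AND REGULAR END POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimal control of a semilinear wave equation whose control takes values, at each point, in a compact and possibly nonconvex set. The terminal state is constrained, for instance to a single point. The domain is a smooth bounded planar domain or a box of dimension at most three, and the control region satisfies an observability inequality.

For end points in $(H^2\cap H^1_0)\times H^1_0$ we prove the maximum principle in Fritz John form, with no hypothesis on reachable sets. The adjoint state is a finite measure on the control region. In dimensions two and three we show that this measure can be forced to have a singular part, and that the principle fails for some targets of finite energy. For the linear equation controlled on a whole box of dimension at least two, every control can be changed on a set of arbitrarily small measure so that it becomes the only control within the bounds that reaches its terminal state.

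## 1. Introduction

Steering a vibrating body by a force of limited intensity leads to the problem

$$\text{minimize } J(y,u)=\int_Q L(x,t,y)\,dx\,dt+\int_D \ell(x,t,u)\,dx\,dt \tag{1.1}$$

over the solutions of

$$\Box y+g(y)=u \ \text{ in } Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T), \tag{1.2}$$

$$u(x,t)\in U\ \text{ a.e. in } D,\qquad [y](0)=Y_0,\qquad [y](T)\in K. \tag{1.3}$$

Here $\Box=\partial_t^2-\Delta$, $[y]=(y,y_t)$ and $Q=\Omega\times(0,T)$. The control acts in $D=\omega\times(0,T)$, where $\omega\subset\Omega$ is open, and $U\subset\mathbf R$ is compact. Functions on $D$ are extended by zero.

Frankowska [9, Theorem 3.1] proved a maximum principle for semilinear evolution equations with nonconvex end point constraints. For a point target her hypothesis asks that the linearized reachable set contain a ball, up to a compact set. Conditions of this kind also underlie [8], [13] and [16].

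For waves such conditions are tied to geometric control when the set of controls has interior points in $L^2(\omega)$; see [15], and [12] for time optimal problems. A pointwise bound leaves no such interior points. Explicit results exist for a string controlled at the boundary [11]. We know of no maximum principle for (1.1)–(1.3) with a point target in several space dimensions.

We prove one for smooth planar domains and for boxes of dimension $n\le3$. The answer depends on the regularity of the end points.

* If they belong to the domain of the wave generator, the principle holds, with an adjoint state that is a measure on $D$ (Theorem 3.1).
* Functions do not suffice as adjoint states, even for a smooth optimal control. So the conclusion of [9, Theorem 3.1] is itself false for this problem (Theorem 4.1 i)).
* For targets of finite energy, measures do not suffice either (Theorem 4.1 ii)). For the linear equation on a fully controlled box with $n\geq2$, the controls that are optimal for their own end points and for *every* cost are dense in Ekeland's metric (Theorem 4.2).

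Curved domains in dimension three, and dimensions $n\geq4$, are not covered by Theorem 3.1.

The first ingredient is that every state in the domain of the generator is reached by a bounded control. Bounded controls were built by modal methods in [4]. They also follow from the smooth controls of [6] and Sobolev's embedding, but for $n\geq2$ that route needs smoother data. For $n=3$ our statement is at the critical exponent. We obtain it by duality, in the spirit of Bourgain and Brezis [3].

Several other ideas are borrowed. The use of targets in the domain of the generator comes from Fattorini's theory of $y'=Ay+u$ with norm constraints [7]. Nonconvexity is removed by convex integration, as in [5]. The splitting of the minimum condition along the Lebesgue decomposition is modelled on [17]. Theorem 4.2 ends with the usual Fourier argument for the light ray transform [18].

Section 2 treats controllability and Section 3 the maximum principle. The counterexamples are in Section 4.

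## 2. Exact controllability by bounded controls

Let $A=-\Delta$ with Dirichlet conditions and $\mathcal H^s=D(A^{s/2})$. Put

$$E=\mathcal H^1\times L^2(\Omega),\qquad X=\mathcal H^2\times \mathcal H^1 .$$

The operator $\mathcal A(y,z)=(z,-Ay)$ is an isometry of $X$ onto $E$ and generates a unitary group on $E$. Let $SF$ be the solution of $\Box y=F$ with zero Dirichlet and initial data, and put

$$\Lambda F=[SF](T)=\int_0^Te^{(T-t)\mathcal A}(0,F(t))\,dt .$$

A *free wave* is a finite energy solution $\psi$ of the Dirichlet problem $\Box\psi=0$. We write $\|\psi\|_E$ and $|\psi|_*$ for the norms of $[\psi](0)$ in $E$ and in $L^2\times\mathcal H^{-1}$. Mixed norms such as $L^qL^r$ are taken over $Q$, with the time exponent first.

In Sections 2 and 3 we assume the following.

**(H1)** Either (a) $\Omega\subset\mathbf R^2$ is a bounded domain of class $C^\infty$, or (b) $\Omega\subset\mathbf R^n$, $n\le 3$, is a box, that is, a product of bounded intervals.

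**(H2)** There is an open set $\omega'\subset\omega$ such that all free waves satisfy

$$\|\psi\|_E^2\le C\int_0^T\!\!\int_{\omega'}\psi_t^2 . \tag{2.1}$$

In case (b), $\omega$ contains all points of $\Omega$ within some distance $\delta>0$ of $\omega'$.

Assumption (H2) holds for every $T$ if $\omega=\Omega$. In case (a) it holds under the geometric control condition [1]. In case (b) it holds for large $T$ if $\omega$ is a neighborhood of the faces through one vertex [14]. Since $\|\psi_t(t)\|_{L^2}\le\|\psi\|_E$, inequality (2.1) persists on $(\eta,T-\eta)$ for some $\eta>0$.

Our space of regular controls is

$$\mathcal V=C_0(D)\cap H^1_0(0,T;L^2(\omega)),\qquad \|v\|_{\mathcal V}=\max(\|v\|_\infty,\|v_t\|_{L^2}).$$

We shall often use one observation. If $v\in H_0^1(0,T;L^2(\omega))$ takes values in a compact interval containing $0$, then it is a limit in that space of elements of $\mathcal V$ with values in the same interval. To see this, cut off near $\partial\omega$ and mollify in $x$.

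**THEOREM 2.1.** *Under (H1) and (H2), $\Lambda$ maps $\mathcal V$ continuously onto $X$.*

In case (b), let $\Gamma$ be the group generated by the reflections in the faces of $\Omega$. Extending functions oddly under $\Gamma$ turns Dirichlet solutions into periodic solutions on $\mathbf R^n$.

**LEMMA 2.2.** *For every $q<\infty$, $S$ is bounded from $L^\infty(Q)$ to $L^qL^\infty$. In case (a), free waves satisfy $\|\psi\|_{L^qL^\infty}\le C_q\|\psi\|_E$.*

**Proof.** In case (b) the Euclidean fundamental solution is a positive measure, so $\|SF\|_\infty\le \frac{T^2}2\|F\|_\infty$.

In case (a), [2, Theorem 1.1] gives

$$\|\psi\|_{L^qL^8}\le C\|[\psi](0)\|_{\mathcal H^\gamma\times\mathcal H^{\gamma-1}},\qquad 8\le q<\infty,\quad \gamma=\tfrac34-\tfrac1q .$$

As $1-\gamma>2/8$, the Gaussian bound for the heat kernel shows that $A^{-(1-\gamma)/2}$ maps $L^8$ to $L^\infty$. This proves the estimate for free waves. Duhamel's formula gives the one for $S$. ∎

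**Proof of Theorem 2.1.** For $v\in\mathcal V$ and a free wave $\psi$, integration by parts gives $\mathcal A\Lambda v=\Lambda v_t$, and $(\Lambda v_t,[\psi](T))_E=\int_Dv_t\psi_t$. Put

$$N(\psi)=\sup\Big\{\int_Dv_t\psi_t:\ \|v\|_{\mathcal V}\le1\Big\}.$$

By the closed range theorem we have to prove $\|\psi\|_E\le CN(\psi)$.

If $N(\psi)=0$, then $\psi_{tt}=0$ in $D$. For small $s$, observability on $(\eta,T-\eta)$ then gives $\psi(\cdot+s)=\psi$, so $\psi=0$. The norm $|\cdot|_*$ is compact with respect to $\|\cdot\|_E$. By the usual compactness argument it is therefore enough to prove

$$\|\psi\|_E\le C\big(N(\psi)+|\psi|_*\big). \tag{2.2}$$

*Case (a).* Let $\|\psi\|_E=1$. Choose $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and $\chi=1$ on $(\eta,T-\eta)$. Then $\int_D\chi\psi_t^2\geq2c$, with $c>0$ independent of $\psi$. Let $\psi^M$ be the truncation of $\psi$ at the levels $\pm M$, and let $v=\chi\psi^M$ on $D$. We have

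$$\int_Dv_t\psi_t\ \geq\ 2c-\big|\{t:\|\psi(t)\|_\infty\geq M\}\big|-C|\psi|_* .$$

By Lemma 2.2 we can fix $M$, independently of $\psi$, so that this set of times has measure at most $c$. Also $\|v\|_\infty\le M$ and $\|v_t\|_{L^2}\le C$. Approximating $v$ by elements of $\mathcal V$ gives (2.2).

*Case (b).* We construct a bounded kernel of small support that recovers $\psi$ from $\psi_{tt}$, up to a lower order term.

Let $d>0$ be small. Put $\kappa(s)=1-s/d$ on $[0,d]$ and $\kappa=0$ elsewhere. Take $\varrho\in C_c^\infty(2d,3d)$ with integral one. For $n=3$ set

$$\mathcal G(x,t)=\frac{\kappa(t-|x|)\,\varrho(t+|x|)}{\pi|x|}.$$

This function is bounded, and supported where $d/2\le|x|\le3d/2$ and $d\le t\le2d$. For $n<3$, integrate it over the superfluous variables. With $\rho=|k|$, polar coordinates and the variables $t\pm|x|$ give the Fourier transform

$$\widehat{\mathcal G}(k,\tau)=\frac1{i\rho}\Big[\hat\kappa\big(\tfrac{\tau+\rho}2\big)\hat\varrho\big(\tfrac{\tau-\rho}2\big)-\hat\kappa\big(\tfrac{\tau-\rho}2\big)\hat\varrho\big(\tfrac{\tau+\rho}2\big)\Big].$$

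Here $\hat\kappa(s)=1/(is)+O(s^{-2})$, $\hat\varrho(0)=1$, and $\hat\varrho$ decreases rapidly. The spatial frequencies of odd periodic functions are bounded away from zero. For these frequencies we get

$$|\tau^2\widehat{\mathcal G}|\le C\ \text{ for all }\tau,\qquad |1+\tau^2\widehat{\mathcal G}|\le C/\rho\ \text{ for }\tau=\pm\rho. \tag{2.3}$$

By the Hahn–Banach theorem there are a measure $\mu$ on $D$ and $f\in L^2(D)$ such that

$$\int_Dv_t\psi_t=-\int_Dv\,d\mu+\int_Dv_tf\quad(v\in\mathcal V),\qquad \|\mu\|+\|f\|_{L^2}\le N(\psi).$$

Extend $\psi,\mu,f$ oddly and work on the resulting torus. Let $O$ be the $\delta$-neighborhood of $\Gamma\omega'$. The antisymmetrization of a test function on $O\times(0,T)$ restricts to an element of $\mathcal V$. Hence

$$\psi_{tt}=\mu+f_t\quad\text{in }O\times(0,T).$$

Fix $\chi\in C_c^\infty(O\times(0,T))$ with $0\le\chi\le1$ and $\chi=1$ on $\omega'\times(\eta,T-\eta)$, and take $d$ small in terms of $\chi$. After mollification in $(x,t)$ we may assume that $\psi,\mu,f$ are smooth and that the last equation holds on a slightly smaller set. The estimates below do not depend on the mollifier.

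Near $\operatorname{supp}\chi$ we have $\psi=\varphi+\vartheta$, where

$$\varphi=\mathcal G*\mu,\qquad \vartheta=\mathcal G*f_t+(\psi-\mathcal G*\psi_{tt}).$$

Put $N'=N(\psi)+|\psi|_*$ and $I=\|\chi\psi_t\|_{L^2}$. Since $\mathcal G$ is bounded, $\|\varphi\|_\infty\le CN'$. By (2.3), $\|\chi\vartheta_t\|_{L^2}\le CN'$. It follows that $\|(\chi^2\varphi)_t\|_{L^2}\le I+CN'$, and

$$I^2=\int\chi^2\psi_t\vartheta_t-2\int\chi\chi_t\psi_t\varphi-\int\chi^2\varphi\,\mu+\int f\,(\chi^2\varphi)_t\ \le\ CN'(I+N').$$

Thus $I\le CN'$. Removing the mollification and using observability, we obtain (2.2). ∎

**Remark.** Theorem 2.1 does not extend to boxes with $n\geq4$. Take the odd periodization of a wave packet of unit energy and frequency $\rho$, concentrated on a moving plate of thickness $\rho^{-1}$ and width $\rho^{-1/2}$. This is Knapp's example. It satisfies $N(\psi)\le\|\psi_{tt}\|_{L^1(Q)}=O(\rho^{1-(n+1)/4})$.

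## 3. Maximum principle for semilinear wave equations with end point constraints

We now consider (1.1)–(1.3) under (H1), (H2) and the following assumptions.

**(H3)**

* $U$ is compact and $\alpha=\min U<0<\beta=\max U$.
* $g\in C^2(\mathbf R)$, and $g''$ has polynomial growth.
* $L$ is measurable in $(x,t)$ and $C^1$ in $y$, with $|L|+|L_y|\le C(1+|y|)^m$.
* $\ell$ is continuous on $\overline D\times U$.
* $Y_0\in X$, and $K$ is an arbitrary subset of $X$.

Admissible states are taken in the space $\mathcal B$ of functions $y$ with $[y]\in C([0,T];E)$ and $y\in L^qL^\infty$ for all $q<\infty$.

In case (a), every finite energy solution belongs to $\mathcal B$, by Lemma 2.2 and Duhamel's formula. In case (b) the same is true if $|g'(y)|\le C(1+y^2)$, as for the cubic and sine-Gordon equations. Indeed, the Euclidean Strichartz estimates give $y\in L^2L^r$ for all $r<\infty$. Then $g(y)-g(0)\in L^1(0,T;\mathcal H^{3/4})$, and $y$ is bounded. For faster growth in case (b), membership in $\mathcal B$ is part of the definition of the problem.

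Fix an admissible pair $(\bar y,\bar u)$. Put $a=g'(\bar y)$, $\bar L_y=L_y(\cdot,\bar y)$ and $Y_1=[\bar y](T)$. Define $S_a,\Lambda_a$ in the same way as $S,\Lambda$, with $\Box+a$ in place of $\Box$. For $\lambda\geq0$ and $\xi\in X^*$, the *adjoint state* $p$ is defined by

$$\langle p,F\rangle=\langle\xi,\Lambda_aF\rangle+\lambda\int_Q\bar L_y\,S_aF. \tag{3.1}$$

By Lemma 3.3 below, the right side is continuous on $L^1(0,T;\mathcal H^1)$. So $p\in L^\infty(0,T;\mathcal H^{-1})$. It is the solution by transposition, with terminal data $\xi$, of the Dirichlet problem

$$\Box p+g'(\bar y)\,p=\lambda \bar L_y .$$

The right side of (3.1) is also continuous on $\mathcal R=H^1(0,T;L^2(\Omega))$. Hence the averages

$$p_\varepsilon(t)=\frac1\varepsilon\int_t^{t+\varepsilon}p(s)\,ds$$

are square integrable on $\Omega\times(0,T-\varepsilon)$. We write $D_\varepsilon=\omega\times(0,T-\varepsilon)$ and

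$$H(q,v)=qv+\lambda\,\ell(x,t,v).$$

Finally, $T_K(Y_1)$ is the contingent cone to $K$ at $Y_1$ in $X$.

**THEOREM 3.1.** *Assume (H1)–(H3) and let $(\bar y,\bar u)$ be optimal. Then there exist $\lambda\geq0$ and $\xi\in X^*$ with $(\lambda,p)\neq0$ such that the restriction of $p$ to $D$ is a finite measure. The density $p_0$ of its absolutely continuous part satisfies*

$$H(p_0,\bar u)=\min_{v\in U}H(p_0,v)\quad\text{a.e. in }D, \tag{3.2}$$

*and the whole measure satisfies*

$$\lim_{\varepsilon\to0+}\int_{D_\varepsilon}\Big(H(p_\varepsilon,\bar u)-\min_{v\in U}H(p_\varepsilon,v)\Big)=0. \tag{3.3}$$

*Suppose moreover that*

$$\text{no nonzero adjoint state with }\lambda=0\text{ vanishes on }D. \tag{3.4}$$

*Then, given any convex cone $P$ with $0\in P\subset T_K(Y_1)$, we can also require $\langle\xi,Y\rangle\le0$ for all $Y\in P$.*

**Remark.**

i) Condition (3.4) is a unique continuation property. It is trivial if $\omega=\Omega$, and it follows from Theorem 2.1 if $g=0$.

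ii) Taking Clarke's tangent cone for $P$ gives transversality in the form used in [9].

iii) Condition (3.3) locates the singular part of $p$. On an open set where $\alpha+c\le\bar u\le\beta-c$, the integrand is at least $c|p_\varepsilon|-C\lambda$. So $p$ is a bounded function there.

**COROLLARY 3.2.** *Assume (H1)–(H3), $g=0$ and $K=\{Y_1\}$.*

*i) Let $L$ be convex in $y$. If (3.3) holds with $\lambda=1$ for some $\xi$, then $(\bar y,\bar u)$ is optimal. The converse holds if some control with values in a compact subinterval of $(\alpha,\beta)$ joins $Y_0$ to $Y_1$.*

*ii) Let $Y_1=0$, and let $T$ be the least time in which $Y_0$ can be brought to rest by a control with values in $U$. Then (3.2) and (3.3) hold with $\lambda=0$, for an adjoint state that is a nonzero finite measure on $D$.*

To prove these results we use the space of regular states

$$\mathcal Z=\{z:\ [z]\in C([0,T];E),\ \Box z\in\mathcal R,\ [z](0)\in X\},$$

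with norm $\|\Box z\|_{\mathcal R}+\|[z](0)\|_X$. Its elements satisfy $[z]\in C([0,T];X)\cap C^1([0,T];E)$. Since $n\le3$, the map $z\mapsto(z,z_t)$ is compact from $\mathcal Z$ to $C(\overline Q)\times L^4(Q)$. We also have

$$\|bz\|_{\mathcal R}\le C\big(\|b\|_{\mathcal R}+\|b\|_{L^4}\big)\big(\|z\|_\infty+\|z_t\|_{L^4}\big). \tag{3.5}$$

We say that $y_k\to y$ in $\mathcal B$ if $[y_k]\to[y]$ in $C([0,T];E)$ and the sequence is bounded in each $L^qL^\infty$, $q<\infty$.

**LEMMA 3.3.** *i) Let $\Psi\in C^1(\mathbf R^2)$ have a gradient of polynomial growth. If $y_k\to y$ and $w_k\to w$ in $\mathcal B$, then $\Psi(y_k,w_k)\to\Psi(y,w)$ in $\mathcal R\cap L^4(Q)$.*

*ii) $S_a$ is bounded from $\mathcal R$ to $\mathcal Z$, and $\Lambda_a$ maps $L^1(0,T;\mathcal H^1)$ continuously onto $X$.*

*iii) $\Lambda_a\mathcal V$ is closed in $X$.*

**Proof.** i) Convergence in $L^4$ follows from Vitali's theorem. The functions $b_k=\partial_1\Psi(y_k,w_k)$ are bounded in $L^4L^\infty$ and converge in measure to $b=\partial_1\Psi(y,w)$. So $b_k\,\partial_t(y_k-y)\to0$ in $L^2$. They are also bounded in $L^4$ of the finite measure $y_t^2\,dx\,dt$, so $(b_k-b)y_t\to0$ in $L^2$. The other term of the time derivative is treated in the same way.

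ii) By i) and (3.5), multiplication by $a$ is compact from $\mathcal Z$ to $\mathcal R$. The map $z\mapsto(\Box z+az,[z](0))$ is therefore a compact perturbation of an isomorphism from $\mathcal Z$ to $\mathcal R\times X$. It is injective by the energy estimate, so it is an isomorphism.

Next, $\|a(t)z\|_{\mathcal H^1}\le C\|a(t)\|_{H^1}\|z\|_{\mathcal H^2}$, and $\|a(t)\|_{H^1}$ is integrable. Gronwall's lemma gives the continuity of $\Lambda_a$. To reach $Y\in X$, multiply the free wave ending at $Y$ by a smooth function of $t$ equal to $0$ near $0$ and to $1$ near $T$, and apply $\Box+a$.

iii) On $\mathcal V$, the operator $\Lambda_a=\Lambda-\Lambda aS_a$ is a compact perturbation of the surjection of Theorem 2.1. ∎

By ii), $(\lambda,\xi)\neq0$ implies $(\lambda,p)\neq0$. By i), $g(\bar y)\in\mathcal R$. Since $Y_0,Y_1\in X$, it follows that

$$\bar y-S\bar u\in\mathcal Z,\qquad \Lambda\bar u\in X. \tag{3.6}$$

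Let $\mathcal U$ be the set of $v\in\mathcal V$ with values in $[\alpha,\beta]$. Let $\mathcal U^\circ$ be the set of those with values in $(\alpha,\beta)$; it is open in $\mathcal V$. For a control $u$, let $u^\varepsilon$ equal $u$ for $0<t<T-\varepsilon$ and $0$ otherwise, and put

$$M_\varepsilon u(t)=\frac1\varepsilon\int_0^\varepsilon u^\varepsilon(t-s)\,ds .$$

Then $M_\varepsilon u\in H_0^1(0,T;L^2(\omega))$ and $\langle p,M_\varepsilon u\rangle=\int_{D_\varepsilon}p_\varepsilon u$.

The next lemma says that a rough control with a regular end point can be smoothed without violating the bounds.

**LEMMA 3.4.** *Let $u:D\to[\alpha,\beta]$ be measurable with $\Lambda u\in X$. Then $\Lambda_au\in X$, and there are $u_k\in\mathcal U$ such that*

$$u_k\to u\ \text{ in }L^2,\qquad \Lambda u_k\to\Lambda u\ \text{ in }X.$$

*If $\pi(u)$ denotes the right side of (3.1) with $F=u$, then*

$$\langle p,u_k\rangle\to\pi(u),\qquad \int_{D_\varepsilon}p_\varepsilon u\to\pi(u). \tag{3.7}$$

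**Proof.** We have $\Lambda M_\varepsilon u=R_\varepsilon\Lambda u^\varepsilon$, where $R_\varepsilon=\frac1\varepsilon\int_0^\varepsilon e^{-s\mathcal A}ds$. This operator has norm at most $1$ on $X$, and at most $2/\varepsilon$ from $E$ to $X$. Since $\|\Lambda(u-u^\varepsilon)\|_E\le C\varepsilon$, the family $\Lambda M_\varepsilon u$ is bounded in $X$. Also $M_\varepsilon u\to u$ in $L^2$, so $\Lambda M_\varepsilon u\to\Lambda u$ weakly in $X$.

Each $M_\varepsilon u$ is a limit in $\mathcal R$ of elements of $\mathcal U$. Thus $(u,\Lambda u)$ lies in the weak closure of the convex set $\{(v,\Lambda v):v\in\mathcal U\}$ in $L^2\times X$. Mazur's theorem gives the $u_k$.

For any bounded $v$,

$$S_av=Sv-S_a(aSv). \tag{3.8}$$

Along both $v=u_k$ and $v=M_\varepsilon u$, Lemma 2.2 gives $Sv\to Su$ in $\mathcal B$. By Lemma 3.3, $aSv\to aSu$ in $\mathcal R$, and so $S_a(aSv)$ converges in $\mathcal Z$. Therefore $\Lambda_au\in X$ and $\Lambda_av\to\Lambda_au$ weakly in $X$. This proves (3.7). ∎

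Let $\hat\ell$ be the convex envelope of $\ell$ with respect to the control:

$$\hat\ell(x,t,v)=\min\big\{\theta\ell(x,t,u^-)+(1-\theta)\ell(x,t,u^+):\ u^\pm\in U,\ \theta\in[0,1],\ \theta u^-+(1-\theta)u^+=v\big\}.$$

It is continuous on $\overline D\times[\alpha,\beta]$. Let $\hat J$ be the cost (1.1) with $\hat\ell$ in place of $\ell$. From now on we omit the arguments $(x,t)$.

**LEMMA 3.5.** *Let $y\in\mathcal Z$ and $u\in\mathcal U^\circ$ satisfy (1.2). Then there are solutions $(y',u')$ of (1.2), with $y'\in\mathcal B$, with $u'\in U$ a.e. in $D$, and with the same two end points as $y$, such that $J(y',u')$ exceeds $\hat J(y,u)$ by an arbitrarily small amount at most.*

**Proof.** For $\phi\in C_c^\infty(D)$, the state $y+\phi$ has the same end points as $y$. It corresponds to the continuous control

$$u[\phi]=u+\Box\phi+g(y+\phi)-g(y).$$

*Step 1.* Let $B$ be a ball with closure in $D$, on which $u^-<u<u^+$ for two constants $u^\pm$. We construct a perturbation in $B$, arbitrarily small in $C^1$, whose control takes only the values $u^\pm$.

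Start from $\phi_0=0$. Suppose $\phi_j\in C_c^\infty(B)$ and $u^-<u[\phi_j]<u^+$ in $B$. Put $d_j=\operatorname{dist}(u[\phi_j],\{u^-,u^+\})$. Choose $\chi_j\in C_c^\infty(B)$ with $0\le\chi_j\le d_j/2$ and $\|\chi_j\|\geq\|d_j\|/4$, the norms being those of $L^2(B)$. Set

$$\phi_{j+1}=\phi_j-m^{-2}\chi_j\cos mt,\qquad e_j=u[\phi_{j+1}]-u[\phi_j].$$

As $m\to\infty$, we have $\phi_{j+1}-\phi_j\to0$ in $C^1$ and $e_j-\chi_j\cos mt\to0$ uniformly. So for large $m$ the strict bounds persist, the $C^1$ increment is as small as we wish, and

$$\|e_j\|\geq\|d_j\|/8,\qquad |(e_i,e_j)|\le2^{-i-j}\quad(i<j).$$

The sums of the $e_j$ are bounded, so $\sum\|e_j\|^2<\infty$ and $u[\phi_j]$ converges in $L^2$. Also $d_j\to0$. The limit $\phi$ of the $\phi_j$ satisfies $u[\phi]\in\{u^-,u^+\}$ a.e. in $B$, and

$$\int_B(u[\phi]-u)=\int_B\big(g(y+\phi)-g(y)\big). \tag{3.9}$$

*Step 2.* Let $\eta>0$. The set $D_0$ where $u\in U$ and $\ell(u)=\hat\ell(u)$ is closed in $D$. We leave the control unchanged there.

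At each point of $D\setminus D_0$, the minimum defining $\hat\ell(u)$ is attained with $u^-<u<u^+$. Let $c$ be the affine function that agrees at $u^\pm$ with the values of $\ell$ at this point. On all sufficiently small closed balls centered at the point,

$$u^-<u<u^+,\qquad \ell(u^\pm)\le c(u^\pm)+\eta,\qquad c(u)\le\hat\ell(u)+\eta .$$

By Vitali's covering theorem, countably many disjoint balls of this kind cover almost all of $D\setminus D_0$. Apply Step 1 on each of them. By (3.9), a small enough perturbation gives $\int_B\ell(u[\phi])\le\int_B\hat\ell(u)+3\eta|B|$.

Choose the perturbations so that their $C^1$ norms have sum at most $\eta$, and add them. The corresponding controls are uniformly bounded and converge in $L^2$. The resulting pair satisfies $J(y',u')\le\hat J(y,u)+C\eta$. ∎

For $v\in\mathcal U$ define the convex continuous function

$$\Phi(v)=\int_Q\bar L_y\,S_a(v-\bar u)+\int_D\big(\hat\ell(v)-\ell(\bar u)\big).$$

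**LEMMA 3.6.** *Let $(\bar y,\bar u)$ be optimal and $\Lambda_a\mathcal V=X$. If $v\in\mathcal U^\circ$ and $\Lambda_a(v-\bar u)\in T_K(Y_1)$, then $\Phi(v)\geq0$.*

**Proof.** Put $w=S_a(v-\bar u)$ and $z=\bar y+w$. By (3.6) and (3.8), $z\in\mathcal Z$. It satisfies

$$\Box z=v-g(\bar y)-aw,\qquad [z](0)=Y_0 .$$

Let $h$ tend to $0+$ along a sequence for which there are points $Y^h\in K$ with $Y^h=Y_1+h[w](T)+o(h)$ in $X$.

Take $u_k$ from Lemma 3.4 for $u=\bar u$, and put $y_k=\bar y+S(u_k-\bar u)$. Then $y_k\in\mathcal Z$, $y_k\to\bar y$ in $\mathcal B$, and $[y_k](T)\to Y_1$ in $X$. Consider

$$y^h=(1-h)y_k+hz,\qquad u^h=(1-h)u_k+hv .$$

This pair satisfies (1.2) up to the error

$$r^h=\Box y^h+g(y^h)-u^h=g(y^h)-g(\bar y)-haw .$$

For fixed $h$ and $k\to\infty$, we have $y^h\to\bar y+hw$ in $\mathcal B$. By Lemma 3.3 i), $r^h$ then tends in $\mathcal R$ to

$$h\int_0^1\big(g'(\bar y+shw)-g'(\bar y)\big)w\,ds,$$

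and this is $o(h)$ in $\mathcal R$ by the same lemma. We can therefore choose $k=k(h)\to\infty$ so that

$$\|r^h\|_{\mathcal R}+\|[y^h](T)-Y^h\|_X=o(h),$$

$$\int_QL(y^h)=\int_QL(\bar y)+h\int_Q\bar L_yw+o(h),\qquad \int_D\hat\ell(u_k)\le\int_D\ell(\bar u)+o(h). \tag{3.10}$$

With this choice, $y^h\to\bar y$ in $\mathcal B$.

To remove the errors we seek $\zeta\in\mathcal Z$ with $[\zeta](0)=0$, and $\nu\in\mathcal V$, such that

$$\Box\zeta+a\zeta-\nu+\mathcal N_h(\zeta)=-r^h,\qquad [\zeta](T)=Y^h-[y^h](T),$$

where $\mathcal N_h(\zeta)=g(y^h+\zeta)-g(y^h)-a\zeta$.

The linear part of this system is onto $\mathcal R\times X$, because $\Lambda_a\mathcal V=X$. We have $\mathcal N_h(0)=0$. By (3.5) and Lemma 3.3 i), the Lipschitz constant of $\mathcal N_h$ on the ball $\|\zeta\|_{\mathcal Z}\le h$ tends to zero. Graves' theorem [10] on small Lipschitz perturbations of a surjection gives a solution whose norm is at most a fixed multiple of the norm of the right side. So $(\zeta,\nu)=o(h)$.

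For small $h$, the control

$$u=u^h+\nu=(1-h)u_k+h(v+\nu/h)$$

belongs to $\mathcal U^\circ$. Its state $y=y^h+\zeta$ joins $Y_0$ to $Y^h\in K$. By convexity of $\hat\ell$ and (3.10),

$$\hat J(y,u)\le J(\bar y,\bar u)+h\Phi(v)+o(h).$$

Lemma 3.5 and optimality give $\hat J(y,u)\geq J(\bar y,\bar u)$. Hence $\Phi(v)\geq0$. ∎

**Proof of Theorem 3.1.** We first find $(\lambda,\xi)\neq0$ with $\lambda\geq0$ such that

$$\langle p,v\rangle+\lambda\int_D\hat\ell(v)\ \geq\ \pi(\bar u)+\lambda\int_D\ell(\bar u)\qquad\text{for all }v\in\mathcal U. \tag{3.11}$$

Suppose $\Lambda_a\mathcal V\neq X$. By Lemma 3.3 iii) there is $\xi\neq0$ vanishing on this range. Take $\lambda=0$. Then $p$ vanishes on $\mathcal V$, and $\pi(\bar u)=0$ by (3.7). So (3.11) holds. This case is excluded by (3.4).

Suppose $\Lambda_a\mathcal V=X$, and take $P=\{0\}$ if no cone is prescribed. The set

$$\big\{\big(\Phi(v)+r,\ \Lambda_a(v-\bar u)-Y\big):\ v\in\mathcal U^\circ,\ r>0,\ Y\in P\big\}\subset\mathbf R\times X$$

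is convex, and it is open by the open mapping theorem. By Lemma 3.6 it does not contain $0$. Hence some $(\lambda,\xi)\neq0$ is nonnegative on it. Letting $r$ and $Y$ grow gives $\lambda\geq0$ and $\langle\xi,Y\rangle\le0$ on $P$. Taking $Y=0$ and $r\to0$ gives (3.11).

*The measure.* By (3.11), $\langle p,v\rangle$ is bounded below on $\{v\in\mathcal V:\|v\|_\infty\le\min(-\alpha,\beta)\}$. So $p$ is represented on $\mathcal V$ by a finite measure $\mu=p_0\,dx\,dt+\mu_s$, where $\mu_s$ is carried by a Borel set $Z$ of Lebesgue measure zero.

*Proof of (3.2).* Let $v^*:D\to U$ be Borel, and let $u_k$ approximate $\bar u$ as in Lemma 3.4. The function equal to $u_k$ on $Z$ and to $v^*$ elsewhere is a limit of elements of $\mathcal U$ in $L^1(|\mu|+dx\,dt)$. So (3.11) gives

$$\int_DH(p_0,v^*)+\int_D u_k\,d\mu_s\ \geq\ \pi(\bar u)+\lambda\int_D\ell(\bar u).$$

By (3.7), $\int u_k\,d\mu_s\to\pi(\bar u)-\int p_0\bar u$. Hence $\int_DH(p_0,v^*)\geq\int_DH(p_0,\bar u)$. Choosing for $v^*$ a measurable minimizer of $H(p_0,\cdot)$ proves (3.2).

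*Proof of (3.3).* Let $v_\varepsilon:D_\varepsilon\to U$ be a measurable minimizer of $H(p_\varepsilon,\cdot)$. By approximation in $\mathcal R$, (3.11) holds for $v=M_\varepsilon v_\varepsilon$. Jensen's inequality and the uniform continuity of $\hat\ell$ give

$$\int_D\hat\ell(M_\varepsilon v_\varepsilon)\le\int_{D_\varepsilon}\ell(v_\varepsilon)+o(1).$$

Therefore

$$\int_{D_\varepsilon}\min_{v\in U}H(p_\varepsilon,v)\ \geq\ \pi(\bar u)+\lambda\int_D\ell(\bar u)-o(1).$$

By (3.7), $\int_{D_\varepsilon}H(p_\varepsilon,\bar u)$ tends to $\pi(\bar u)+\lambda\int_D\ell(\bar u)$. The integrand in (3.3) is nonnegative, so (3.3) follows. ∎

**Proof of Corollary 3.2.** i) Let $u$ take values in $[\alpha,\beta]$ and join $Y_0$ to $Y_1$, with state $y$. Then $\Lambda u=\Lambda\bar u$, and (3.7) gives

$$\int_{D_\varepsilon}p_\varepsilon(u-\bar u)\to\lambda\int_Q\bar L_y\,(y-\bar y). \tag{3.12}$$

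If $\lambda=1$ and $u$ is admissible, (3.3) and (3.12) give $\int_Q\bar L_y(y-\bar y)+\int_D(\ell(u)-\ell(\bar u))\geq0$. Convexity of $L$ gives optimality.

For the converse, suppose Theorem 3.1 gives $\lambda=0$, and take $u$ with $\alpha+c\le u\le\beta-c$. By (3.3) and (3.12), $c\int_{D_\varepsilon}|p_\varepsilon|\to0$. So $p=0$ on $D$, which contradicts (3.4).

ii) Suppose some $v\in\mathcal U^\circ$ brings $Y_0$ to rest at time $T$. Cutting $v$ off near $T$ changes it arbitrarily little in $\mathcal V$. Since (H2) holds for some horizon $T'<T$, Theorem 2.1 lets us correct the end point by a small control supported in $t\le T'$. The state is then at rest at some time $T''<T$. Lemma 3.5 on $(0,T'')$ contradicts the minimality of $T$.

Thus $\Lambda\bar u$ lies outside the open convex set $\Lambda\mathcal U^\circ$. Separation gives (3.11) with $\lambda=0$ and $\xi\neq0$. The rest of the preceding proof uses only (3.11), and $p\neq0$ on $D$ by (3.4). ∎

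## 4. Singular adjoint states and targets of finite energy

In this section $n\geq2$ and

$$g=0,\qquad \omega=\Omega,\qquad U=[-1,1],\qquad Y_0=0,\qquad K=\{\Lambda\bar u\}. \tag{4.1}$$

**THEOREM 4.1.** *Assume (H1) and (4.1), and let $\Omega$ contain a closed segment of length $T$.*

*i) There are a cost $\int_QFy$ with $F\in L^\infty(Q)$ and a smooth optimal control $\bar u$, with $\Lambda\bar u\in X$, for which the pair $(\lambda,p)$ of Theorem 3.1 is unique up to a positive factor and $p$ has a nonzero singular part. No pair $(\lambda,p)\neq0$ with $p\in L^1(Q)$ satisfies (3.2).*

*ii) There are a cost $\int_Qhu$ with $h\in C^\infty(\overline Q)$ and an optimal control $\bar u$, with $\Lambda\bar u\in E$, such that no pair $(\lambda,p)\neq0$ with $p$ a finite measure satisfies (3.3).*

**THEOREM 4.2.** *Let $\Omega$ be a box of any dimension $n\geq2$, and let $T>0$ and $\varepsilon>0$. For every measurable $u_0:Q\to[-1,1]$ there is a measurable $\bar u:Q\to[-1,1]$ with $|\{\bar u\neq u_0\}|\le\varepsilon$ such that*

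$$|u|\le1,\quad\Lambda u=\Lambda\bar u\quad\Longrightarrow\quad u=\bar u\ \text{ a.e.}$$

**Remark.** The control of Theorem 4.2 is optimal in (4.1) for every cost. So any necessary condition valid for all targets of finite energy must be satisfied by a set of controls that is dense for the metric $d(u,v)=|\{u\neq v\}|$. Taking $u_0=0$ also gives a reachable state that no bang-bang control reaches.

For a unit vector $\theta$ we use the coordinates $(s,z,t)$ given by $x=(s+t)\theta+z$ with $z\perp\theta$. For functions $\eta(s)$ and $\varphi(z,t)$,

$$\Box(\eta\varphi)=\eta\,(\varphi_{tt}-\Delta_z\varphi)-2\eta'\varphi_t. \tag{4.2}$$

**LEMMA 4.3.** *Let $v\in L^\infty(Q)$ with $\Lambda v=0$, and let $\phi\in C_c^\infty(\theta^\perp)$. Then*

$$m(s)=\int_0^T\!\!\int v\,\phi(z)\,dz\,dt$$

*has a continuous representative on any open interval $I$ for which $\{s\in I,\ z\in\operatorname{supp}\phi,\ 0\le t\le T\}$ lies in $\Omega\times[0,T]$. If $\Omega$ is a box and $v$ is extended oddly, this holds with $I=\mathbf R$.*

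**Proof.** The function $w=Sv$ has zero Cauchy data at $t=0$ and $t=T$. Multiply $\Box w=v$ by $\eta(s)\phi(z)$ with $\eta\in C_c^\infty(I)$, and use (4.2). This gives $m(s)=-\iint w\,\Delta_z\phi\,dz\,dt$ a.e. The right side belongs to $H^1_{loc}(I)$, since $\nabla w$ is locally square integrable. ∎

**Proof of Theorem 4.1.** After a translation, choose $\theta$ and $0<r<T/2$ so that the tube

$$\Sigma=\{|s|\le r,\ |z|\le r,\ 0\le t\le T\}$$

lies in $\Omega\times[0,T]$.

We first show that a solution of $\Box q=0$ in $Q$ with support in $\Sigma$ vanishes. In the variables $(s,\sigma,z)$, where $\sigma=s+2t$, the equation reads $4q_{s\sigma}+\Delta_zq=0$. For $r<\sigma<2T-r$, the moments $q_j=\int s^jq\,ds$ satisfy

$$\Delta_zq_0=0,\qquad \Delta_zq_j=4j\,\partial_\sigma q_{j-1}.$$

They have compact support in $z$, so they all vanish by induction. Hence $q=0$ for $r<t<T-r$. Uniqueness for the Cauchy problem gives $q=0$.

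Fix a nonzero $\phi\geq0$ in $C_c^\infty(\{|z|<r\})$. Fix also $\zeta\geq0$ in $C_c^\infty(-r,r)$, with $\zeta=1$ on $[-r/2,r/2]$.

i) Let $\bar u\in C^\infty(\overline Q)$ equal $-1$ on $\Sigma$ and take values in $(-1,0]$ elsewhere. Since $\bar u\in\mathcal R$, we have $\Lambda\bar u\in X$. Put

$$p^*=\phi(z)\,\delta_0(s)-\tfrac t2\,\Delta\phi(z)\,\zeta(s)\mathbf 1_{\{s>0\}}+b(s,z).$$

Here $b$ is smooth, supported in $\Sigma$, and large enough that $p^*\geq0$. By (4.2) the Dirac layers cancel in $F=\Box p^*$, so $F\in L^\infty(Q)$. Also $[p^*]\in C([0,T];\mathcal H^{-1}\times\mathcal H^{-2})$. Thus $p^*$ is an adjoint state with $\lambda=1$ for the cost $\int Fy$.

The integral in (3.3) equals $\int_{D_\varepsilon}p^*_\varepsilon(1+\bar u)$, and it tends to zero because $\bar u=-1$ on the support of $p^*$. By Corollary 3.2, $\bar u$ is optimal.

Let $(\lambda,p)$ satisfy (3.3), or let it satisfy (3.2) with $p\in L^1$. Since $|\bar u|<1$ outside $\Sigma$, $p$ vanishes there. Then $p-\lambda p^*$ solves the homogeneous equation and is supported in $\Sigma$. Hence $p=\lambda p^*$, which proves i).

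ii) Let $G$ be a dense open subset of $(-r,r)$ with $|G|<r$. Let $\bar u=-1$ where $s\in G$ and $|z|\le r$, and $\bar u=0$ elsewhere. Put $h=\zeta(s)\phi(z)$.

Let $u$ be admissible and apply Lemma 4.3 to $v=u-\bar u$. We have $m\geq0$ a.e. on $G$. By continuity, $m\geq0$ on the whole of $(-r,r)$. So $\int_Qhv=\int\zeta m\,ds\geq0$, and $\bar u$ is optimal.

Suppose $p$ is a finite measure and $(\lambda,p)$ satisfies (3.3). Then

$$\int_{D_\varepsilon\cap\{\bar u=0\}}|p_\varepsilon+\lambda h|\to0. \tag{4.3}$$

For $\varphi\in C_c^\infty(\{|z|<r\}\times(0,T))$, let $\nu_\varphi$ be the image of the measure $\varphi p$ under the coordinate $s$. The image of $\varphi p_\varepsilon$ differs from the function $\varepsilon^{-1}\nu_\varphi([s-\varepsilon,s])$ by $O(\varepsilon)$ in $L^1$. So it converges in measure to the density of the absolutely continuous part of $\nu_\varphi$. By (4.3), this density equals

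$$-\lambda\,\zeta(s)\iint\phi\,\varphi\,dz\,dt\qquad\text{for a.e. }s\in(-r,r)\setminus G. \tag{4.4}$$

By (4.2), the equation $\Box p=0$ gives $2(\nu_{\varphi_t})'=\nu_{\Delta\varphi-\varphi_{tt}}$ on $(-r,r)$. Thus $\nu_{\varphi_t}$ is a function of bounded variation. By (4.4) it vanishes a.e. outside $G$, and hence so does the absolutely continuous part of its derivative.

Now apply (4.4) to $\Delta\varphi-\varphi_{tt}$. Since $[-r/2,r/2]\setminus G$ has positive measure, we get $\lambda\iint\phi\,\Delta\varphi=0$. Choosing $\varphi=\phi(z)\chi(t)$ with $\int\chi=1$ gives $\lambda=0$. By (4.3), $p$ is then supported in $\Sigma$, so $p=0$. ∎

**Proof of Theorem 4.2.** Extend all functions oddly under $\Gamma$. Let $\Theta$ be a countable dense set of unit vectors that have no zero coordinate and are orthogonal to no nonzero translation in $\Gamma$. For $\theta\in\Theta$, only the identity of $\Gamma$ preserves a hyperplane $\{\theta\cdot x-t=c\}$.

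Let $(\theta_k,c_k,\sigma_k)$, $k\geq1$, run through $\Theta\times\mathbf Q\times\{-1,1\}$, taking each value infinitely often. Consider the plates

$$\Pi_k=\{|\theta_k\cdot x-t-c_k|<\delta_k,\ |x|<k,\ 0<t<T\},\qquad \Pi_k'=\Pi_k\setminus\bigcup_{\gamma\neq\mathrm{id}}\gamma\Pi_k .$$

For fixed $k$, only finitely many $\gamma$ matter here, and each overlap has measure $o(\delta_k)$ as $\delta_k\to0$. So we can choose $\delta_k\le1/k$ successively such that

$$|\Pi_k|\le2^{-k}\varepsilon,\qquad |\Pi_k\setminus\Pi_k'|\le\delta_k/k,\qquad |\Gamma\Pi_k\cap\Pi_j|\le2^{-k}\delta_j\quad(j<k).$$

The sets $\gamma\Pi_k'$, $\gamma\in\Gamma$, are disjoint. Let $u_k=\sigma_k\det\gamma$ on $\gamma\Pi_k'$, and $u_k=u_{k-1}$ elsewhere. These odd functions converge a.e. to some $\bar u$, which differs from $u_0$ on a subset of $Q$ of measure at most $\varepsilon$. Moreover, $\bar u=\sigma_k$ on $\Pi_k$ outside a set of measure $o(\delta_k)$ as $k\to\infty$.

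Let $|u|\le1$ and $\Lambda u=\Lambda\bar u$, and put $v=u-\bar u$. Then $|v|\le2$, and $\sigma_kv\le0$ wherever $\bar u=\sigma_k$. Fix $\theta\in\Theta$ and $\phi\geq0$, and let $m$ be the continuous function of Lemma 4.3. Along the indices $k$ corresponding to one triple $(\theta,c,\sigma)$,

$$\sigma\,m(c)=\lim_k\frac{\sigma}{2\delta_k}\int_{c-\delta_k}^{c+\delta_k}m(s)\,ds\le0 .$$

This holds for both signs and all rational $c$, so $m=0$. Since $\phi$ is arbitrary,

$$\int_0^Tv(x+t\theta,t)\,dt=0\qquad\text{for a.e. }x\text{ and all }\theta\in\Theta .$$

Expand $v=\sum_j v_j(t)e^{ij\cdot x}$, with $j$ in the dual of the period lattice. Then $\int_0^Tv_j(t)e^{it\,j\cdot\theta}dt=0$. For $j\neq0$ the numbers $j\cdot\theta$ are dense in an interval, because $n\geq2$. The Fourier transform of $v_j$ is entire, so $v_j=0$. Finally $v_0=0$, since $v$ is odd. Hence $u=\bar u$. ∎
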